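# Rate versus Binning Rate for Classical-Quantum Channels using Nested Coset Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atif, Padakandla and Pradhan showed that nested coset codes over $\mathbb F_q$ attain the Holevo information $\chi(p)$ of a classical-quantum channel at binning rate $\log q-H(p)$. We ask how far this trade-off can be improved when the generator matrices, encoder and measurement are arbitrary. If the output states are linearly independent, it cannot be improved at small binning rates. For binary inputs and capacity $C$ nats, this holds up to binning rate $(C/60)^2$. Beyond the order $C^2$, codes built from the cuts of a sparse graph can do better.

For binary-input channels whose states commute, or whose average state has bounded condition number, we determine the best gain over the uniform input at every binning rate, up to constant factors. Half of the full gain costs $\Theta(\min\{\beta^*,C\sqrt{\beta^*}\})$, where $\beta^*$ is the binning rate of the earlier scheme at capacity. The same trade-off gives the symmetric capacity region of a binary additive many-to-one interference channel with a noiseless interfered receiver, in the limit of many interferers.

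## I. Introduction

Algebraic closure and a non-uniform input distribution are competing demands on a code, since every coordinate of a linear code is uniform or constant. The usual remedy is to enlarge the code and transmit only its well-shaped words. How large must the enlargement be? The answer matters in a network, where an interfered receiver may have to make room for the whole enlarged code.

We study this question for classical-quantum point-to-point (CQ-PTP) channels. Atif, Padakandla and Pradhan [1] build their inner bound for the $3$to$1$ classical-quantum interference channel (CQIC) on *nested coset codes* (NCCs). Their Thm. 2 achieves rate $\chi(p)$ by assigning each message a coset of rate $\log q-H(p)$, called the *binning rate*. The same cost appears in the classical scheme [2] and in the later inner bounds of Gouiaa and Padakandla [3]. The converses we know of concern codes with no binning [4] or random ensembles of NCCs [5]. They leave open whether carefully chosen generator matrices need less.

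We proceed in three steps. First, we prove a converse for every NCC (Thm. 1). For linearly independent states, it shows that the trade-off of [1] is exactly optimal on an initial interval, however noisy the channel. Second, we give a new binary construction (Thm. 2). For commuting or well-conditioned states, it matches the converse up to constant factors and can reduce the binning rate by an unbounded factor (Cor. 1). Third, we return to binary additive interference. With many interferers, the NCC trade-off governs all codes, linear or not (Thm. 3). With two, the new codes can go beyond both rate regions of [1] (Prop. 5).

Several tools come from earlier work. Lemma 1 is an entropic, coset-dependent relative of the bounds on weight distributions in terms of erasures due to Samorodnitsky [6] and Hązła, Samorodnitsky and Sberlo [7]. Its proof uses a coupling of Edwards–Sokal type [8]. Lemma 2 adapts the classical comparison with erasure channels [9], and Lemma 3 uses estimates of Gao and Rouzé [10]. Biased inputs to sparse linear maps appear in [11], and our second moment calculation follows a method used for community detection [12]. Thm. 3 rests on the polynomial Freiman–Ruzsa theorem [13].

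Two questions remain open here. Our bounds need not match for ill-conditioned non-commuting states. For very noisy channels, we also do not determine the least binning rate that attains capacity exactly. Constants are not optimized.

## II. Preliminaries and Problem Statement

Logarithms are natural, Hilbert spaces are finite dimensional, and $u$ is the uniform PMF on $\mathbb F_q$. A CQ-PTP is a collection $(\rho_v:v\in\mathbb F_q)$ of states, restricted to their joint support. Let $\sigma_p=\sum_vp(v)\rho_v$, let $\chi(p)$ be the Holevo information, and let $C=\max_p\chi(p)$. We assume $C>0$.

**Definition 1** ([1]). An $(n,k,l)$ *NCC code* consists of $g_I\in\mathbb F_q^{k\times n}$, $g_{O/I}\in\mathbb F_q^{l\times n}$, $b\in\mathbb F_q^n$, a map $a:\mathbb F_q^l\to\mathbb F_q^k$ and a decoding POVM. The channel input for message $m\in\mathbb F_q^l$ is $a(m)g_I+mg_{O/I}+b$. The rate is $\frac ln\log q$ and the binning rate is $\frac kn\log q$.

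Thus the field is the input alphabet. Any letter-by-letter map is regarded as part of the channel.

**Definition 2.** A pair $(R,\beta)$ is *achievable* if there are NCC codes, indexed by $n$, with vanishing average error, rate at least $R-o(1)$ and binning rate at most $\beta+o(1)$. The largest such $R$ is $\mathsf R(\beta)$.

The achievable set is convex by concatenation and closed by a diagonal argument. Thm. 2 of [1], with the parameters chosen in its proof, states that
$$\mathsf R(\beta)\ \ge\ \mathsf F(\beta):=\max\{\chi(p):D(p\|u)\le\beta\}.\tag{1}$$

A *shaped coset* $(\mu,\Lambda)$ is a coset $\Lambda\subseteq\mathbb F_q^n$ of a linear code, together with a PMF $\mu$ on $\Lambda$. For $X\sim\mu$, let $\rho_\mu$ be the average output and $I(\mu)$ the Holevo information. Put $B(\mu,\Lambda)=\log|\Lambda|-H(\mu)$. For every invertible state $\sigma$,
$$I(\mu)=\sum_{t=1}^n\mathbb E\,D(\rho_{X_t}\|\sigma)-D(\rho_\mu\|\sigma^{\otimes n}).\tag{2}$$

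**Proposition 1.** (a) For every shaped coset, $(I(\mu)/n,\,B(\mu,\Lambda)/n)$ is achievable. (b) If $\lambda\ge0$ and $I(\mu)-\lambda B(\mu,\Lambda)\le nc$ for all shaped cosets of all lengths $n$, then $\mathsf R(\beta)\le c+\lambda\beta$.

Proofs of lemmas and propositions are in Secs. VI and VII.

For $\omega>0$ with eigenvalues $\omega_i$, and Hermitian $X$ written in its eigenbasis, let
$$\|X\|_\omega^2=\sum_{i,j}\frac{|X_{ij}|^2}{L(\omega_i,\omega_j)},\qquad L(a,b)=\int_0^1a^tb^{1-t}\,dt.$$
We use two facts from [10, Sec. 2]:
$$\omega\le M\omega'\ \Rightarrow\ \|X\|^2_{\omega'}\le M\|X\|^2_\omega,\qquad D(\rho\|\omega)=\int_0^1(1-t)\|\rho-\omega\|^2_{(1-t)\omega+t\rho}\,dt,\tag{3}$$
the second for states $\rho,\omega$. For states with $\rho\le M\omega$, they give
$$\tfrac1{2M}\|\rho-\omega\|_\omega^2\le D(\rho\|\omega)\le\|\rho-\omega\|^2_\omega.\tag{4}$$

For $q=2$ we index PMFs by their *bias*, $p_\theta=(\frac{1+\theta}2,\frac{1-\theta}2)$, and write $\chi(\theta)$ and $\sigma_\theta=\sigma_0+\theta\Delta$, where $\Delta=(\rho_0-\rho_1)/2$. The function $\beta(\theta)=D(p_\theta\|u)$ lies between $\theta^2/2$ and $\theta^2$. Label the inputs so that the optimal bias $\theta^*$ is non-negative, and define
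$$\beta^*=\beta(\theta^*),\quad G=C-\chi(0),\quad g=\chi'(0),\quad J_\theta=\|\Delta\|^2_{\sigma_\theta},\quad \eta_\theta=\operatorname{tr}\big[(\sigma_\theta^{-1/2}\Delta)^2\big].$$
We call $G$ the *shaping gain*. Put $J=J_0$, $\eta=\eta_0$ and $a_0=2\log2-1>0.386$.

**Proposition 2.** For $q=2$ and $|\theta|<1$:

- (a) $J/(1+|\theta|)\le J_\theta\le J/(1-|\theta|)$ and $\eta_\theta\le\eta/(1-|\theta|)$.
- (b) $a_0J\le\chi(0)\le C\le J\le\eta$, $\ g\le(1-\log2)J$, and $\chi(\theta)\le\chi(0)+g\theta-a_0J\theta^2$. For $\theta\ge0$, also $D(\rho_0\|\sigma_\theta)\le(1-\theta)J$.
- (c) $\theta^*\le0.36$, $\ J\theta^*/1.36\le g\le J\theta^*/0.64$, and $G\ge J\theta^{*2}/2.72$. Hence $g\theta^*\le4.25\,G$.
- (d) $\eta\le2.6\,C$ if $\rho_0,\rho_1$ commute. In general $\eta\le2.6\sqrt\kappa\,C$, where $\kappa$ is the condition number of $\sigma_0$.

### A. Illustration of the Central Idea

**Example 1.** Let $\rho_0=|0\rangle\langle0|$ and $\rho_1=(1-\epsilon)|0\rangle\langle0|+\epsilon|1\rangle\langle1|$. As $\epsilon\to0$, we have $C\sim\epsilon/e$ and $\theta^*\to1-2/e$. To obtain half the shaping gain, (1) spends a binning rate bounded away from zero, although the rate itself vanishes.

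The following informal argument suggests a cheaper code. Place a sign of mean $\sqrt\theta$ on each of $N$ vertices. For each of $n$ edges, transmit the product of the signs at its ends. The code is linear and each letter has bias $\theta$, but the total cost of shaping is of order $\theta N$ instead of $\theta^2n$. Adjacent letters are dependent. However, the receiver learns only about $C$ nats per letter, and hardly notices the dependence until $n/N$ nears $1/C$. The binning rate is therefore of order $C\theta$, which beats $\theta^2$ once $\theta\gg C$.

The converse shows that any saving has a similar source. It requires letters that are determined by a sparse random set of other letters, and each such letter costs rate.

## III. Converse for Nested Coset Codes over CQ-PTP

**Theorem 1.**

(a) If the states $(\rho_v:v\in\mathbb F_q)$ are linearly independent, there is $\beta_0>0$ such that $\mathsf R(\beta)=\mathsf F(\beta)$ for $0\le\beta\le\beta_0$.

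(b) If $q=2$, then $\mathsf R(\beta)=\mathsf F(\beta)$ for $0\le\beta\le(C/60)^2$. Moreover, for every $\beta\ge0$,
$$\mathsf R(\beta)\le\chi(0)+g\big(\sqrt{2\beta}+42\beta/C\big).\tag{5}$$

In particular, when $\beta^*\le(C/60)^2$, no NCC attains capacity with a binning rate below $\beta^*$.

**Example 2.** Linear independence cannot simply be dropped. Over $\mathbb F_5$, let $\rho_0=I/2$, $\rho_1=\rho_2=|0\rangle\langle0|$ and $\rho_3=\rho_4=|1\rangle\langle1|$. The PMFs attaining $\mathsf F$ are uniform on the non-zero inputs, and $\chi(p)=(1-p(0))\log2$. Send $(X,2X)$ with $X\sim p$. The four non-zero values give the four output pairs, so $I(\mu)=2\chi(p)$, while $B=D(p\|u)$. Hence $\mathsf R(\beta)\ge\mathsf F(2\beta)>\mathsf F(\beta)$ for $0<\beta<\log(5/4)$.

*Proof of Theorem 1.* We bound the saving in binning rate, bound the loss in rate, and compare the two. Fix a shaped coset $(\mu,\Lambda)$, let $X\sim\mu$, and fix a PMF $p$ of full support. Put
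$$s=1-p_{\min}/p_{\max},\qquad D_v=D(\rho_v\|\sigma_p).$$
Let $S\subseteq[n]$ contain each index independently with probability $s$, independently of $X$. Let $\mathcal E_t$ be the event that, on $\Lambda$, the coordinate $x_t$ is a function of $x_{S\setminus\{t\}}$.

### A. The Saving in Binning Rate

**Lemma 1.** With $\log^+=\max\{\log,0\}$,
$$n\log q-\log|\Lambda|-D(\mu\|p^n)\le\sum_t\mathbb P(\mathcal E_t)\,\mathbb E\log^+\!\big(qp(X_t)\big).$$

### B. The Loss in Rate

We compare the channel with an erasure channel in the presence of quantum side information. Let $r=r(p)\in[0,1]$ be the largest number such that
$$D\Big(\sum_v\rho_v\otimes e_v\,\Big\|\,\sigma_p\otimes\tau\Big)\ge r\,D\Big(\sum_v|v\rangle\langle v|\otimes e_v\,\Big\|\,p\otimes\tau\Big)\tag{6}$$
whenever $e_v\ge0$ are operators on any auxiliary space and $\tau=\sum_ve_v$ is a state.

**Lemma 2.** If $r>0$ and $s\le r$, then
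$$D(\rho_\mu\|\sigma_p^{\otimes n})\ge(1-s/r)\sum_t\mathbb P(\mathcal E_t)\,\mathbb E\,D_{X_t}.$$

**Lemma 3.** Let $\gamma$ be the least eigenvalue of the matrix $(\operatorname{tr}\rho_v\rho_{v'})_{v,v'}$. Then $r(p)\ge\gamma p_{\min}^2/2$. For $q=2$ and $0\le\theta<1$, also $r(p_\theta)\ge(1-\theta)^2J/8$.

### C. Comparing the Two

**Proposition 3.** Suppose that $r>0$, and that $\lambda\ge0$ and $c>0$ satisfy
$$D_v=c+\lambda\log\big(qp(v)\big)\ \text{ for all }v,\qquad s\max_vD_v\le rc.\tag{7}$$
Then $\mathsf R(\beta)\le c+\lambda\beta$ for all $\beta$. At $\beta=D(p\|u)$, we have $\mathsf R(\beta)=\mathsf F(\beta)=\chi(p)$.

If $u$ attains capacity, the theorem is trivial, so assume that it does not.

For (a), let $p^{(\lambda)}$ maximize the strictly concave function $\chi(p)-\lambda D(p\|u)$, where $\lambda>0$. It has full support, differs from $u$, is continuous in $\lambda$, and tends to $u$ as $\lambda\to\infty$. Its optimality condition is the first part of (7), with $c$ equal to the maximum value. Hence $c\ge\chi(u)>0$.

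As $\lambda\to\infty$, we have $s\to0$ and the $D_v$ stay bounded. Lemma 3 keeps $r$ away from zero. So (7) holds for all large $\lambda$, and the corresponding values $D(p^{(\lambda)}\|u)$ cover an interval $(0,\beta_0]$. Monotonicity of $\mathsf R$ and continuity of $\mathsf F$ give the case $\beta=0$.

For (b), let $\theta_0=C/42$ and $0<\theta\le\min\{\theta^*,\theta_0\}$. The first part of (7) holds for $p_\theta$ with
$$\lambda=\chi'(\theta)/\operatorname{artanh}\theta\in[0,g/\theta],\qquad c=\chi(\theta)-\lambda\beta(\theta).$$
Since $\theta$ maximizes the concave function $\chi(\cdot)-\lambda\beta(\cdot)$, we have $c\ge\chi(0)\ge a_0J$. Also $s=2\theta/(1+\theta)$ and $\max_vD_v=D_0\le(1-\theta)J$. By Lemma 3, the second part of (7) follows from
$$16\theta\le a_0(1-\theta^2)J.$$
This holds because $\theta\le J/42$ and $\theta\le(\log2)/42$.

Since $\mathsf R=\mathsf F=C$ for $\beta\ge\beta^*$, we conclude that $\mathsf R=\mathsf F$ on $[0,\beta(\theta_0)]$, and everywhere if $\theta^*\le\theta_0$. Note that $\beta(\theta_0)\ge\theta_0^2/2\ge(C/60)^2$.

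Wherever $\mathsf R=\mathsf F$, (5) follows from $\mathsf F(\beta)\le\chi(0)+g\sqrt{2\beta}$. In the remaining case $\theta_0<\theta^*$ and $\beta>\beta(\theta_0)$. Prop. 3 at $\theta_0$ then gives $\mathsf R(\beta)\le\chi(0)+g\theta_0+g\beta/\theta_0$, and $\theta_0\le\sqrt{2\beta}$. ∎

## IV. Cut Codes for Communicating over CQ-PTP

From here on, $q=2$.

**Theorem 2.** For all $\theta\in(0,1)$ and $\varepsilon\in(0,1]$,
$$\mathsf R\big(8\eta_\theta\theta/\varepsilon\big)\ge\chi(\theta)-\varepsilon\eta_\theta\theta^2.$$

**Corollary 1.** Suppose $\theta^*>0$ and $\eta\le KC$. Let $\Phi(\beta)=(\mathsf R(\beta)-\chi(0))/G$ be the best achievable fraction of the shaping gain, and let
$$\Psi(\beta)=\min\Big\{1,\ \frac{\sqrt\beta+\beta/C}{\theta^*}\Big\}.$$
Then:

- (a) $\Psi(\beta)/(768K^2)\le\Phi(\beta)\le180\,\Psi(\beta)$ for every $\beta\ge0$.
- (b) $\Phi(96K^2C\theta^*/\alpha)\ge1-\alpha$ for every $\alpha\in(0,1)$.
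- (c) $\mathsf R(\beta)>\mathsf F(\beta)$ whenever $2400K^2C\le\sqrt\beta\le\theta^*/13$.
- (d) The least $\beta$ with $\Phi(\beta)\ge\frac12$ is $\Theta(\min\{\beta^*,C\sqrt{\beta^*}\})$, with constants depending only on $K$.

Prop. 2(d) supplies $K$ for commuting or well-conditioned states. In Ex. 1, half the gain costs $\Theta(\epsilon)$ instead of $\Theta(1)$. Part (c), applied to that example, shows that the order $C^2$ in Thm. 1(b) cannot be improved.

**Example 3.** Let $\rho_v$ be the qubit state with Bloch vector $(0,0,\frac12)+(-1)^v\epsilon(1,0,1)$. These states do not commute, and $\sigma_0$ has condition number $3$. The state with Bloch vector $(t,0,\frac12+t)$ has entropy $\log2-f(t)$, where
$$f(t)=\sum_{k\ge1}\frac{(\frac14+t+2t^2)^k}{2k(2k-1)}.$$
All derivatives of $f$ at $0$ are positive. We have $J=\epsilon^2f''(0)$ and $g\sim\epsilon^3f'''(0)/6$, so $C=\Theta(\epsilon^2)$ and $\theta^*=\Theta(\epsilon)$. Half the gain costs $\Theta(\epsilon^2)$ in (1), whereas the optimum is $\Theta(\epsilon^3)$.

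*Proof of Theorem 2.* By closedness and continuity, assume that $\sqrt\theta$ is rational.

### A. Encoding Technique

Take $N$ large with $N(1-\sqrt\theta)/2$ an integer, and put $n=\lfloor\varepsilon N/(8\eta_\theta)\rfloor$. Draw $n$ pairs $(i_t,j_t)$ independently and uniformly from $[N]^2$. The *cut code* $\Lambda$ is the image of the linear map
$$w\in\mathbb F_2^N\ \mapsto\ (w_{i_t}\oplus w_{j_t})_{t\le n}.$$
Let $\mu$ be the image of the uniform PMF on words $w$ of weight $N(1-\sqrt\theta)/2$. The uniform PMF on $\mathbb F_2^N$ maps to the uniform PMF on $\Lambda$. Data processing therefore gives, for every graph,
$$B(\mu,\Lambda)\le N\beta(\sqrt\theta)+O(\log N)\le N\theta+O(\log N).$$

### B. Rate Analysis

Averaged over the graph, each letter has bias exactly $\theta$. With $\sigma=\sigma_\theta$, the sum in (2) thus has mean $n\chi(\theta)$. The next proposition bounds the remaining term.

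**Proposition 4.** Averaged over the graph, $\mathbb E\,D(\rho_\mu\|\sigma_\theta^{\otimes n})\le n\varepsilon\eta_\theta\theta^2+\frac12\log2$.

Hence some graph has $I(\mu)\ge n(\chi(\theta)-\varepsilon\eta_\theta\theta^2)-\frac12\log2$. Apply Prop. 1(a) and let $N\to\infty$. ∎

*Proof of Corollary 1.* The upper bound in (a) follows from (5), Prop. 2(c) and $\Phi\le1$.

For $0<\theta\le\theta^*$, concavity gives $\chi(\theta)-\chi(0)\ge G\theta/\theta^*$. By (1), therefore,
$$\Phi(\beta)\ge\min\{1,\sqrt\beta/\theta^*\}.\tag{8}$$
Prop. 2 gives $K\ge1$, $\eta_\theta\le2KC$ and $G\ge C\theta^{*2}/3$. Take $\varepsilon=\alpha/(6K)$ in Thm. 2. The loss $\varepsilon\eta_\theta\theta^2$ is then at most $\alpha G\theta/\theta^*$, so
$$\Phi(96K^2C\theta/\alpha)\ge(1-\alpha)\theta/\theta^*.$$
This proves (b). With $\alpha=\frac12$ it gives
$$\Phi(\beta)\ge\tfrac12\min\{1,\beta/(192K^2C\theta^*)\}.\tag{9}$$
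The lower bound in (a) follows from (8) and (9). For (c), compare (9) with $(\mathsf F(\beta)-\chi(0))/G\le4.25\sqrt{2\beta}/\theta^*$. For (d), use (8), (9), the upper bound in (a), and $\beta^*=\Theta(\theta^{*2})$. ∎

## V. Rate-region for Additive Many-to-one CQICs

Consider a CQIC with binary inputs and $M$ interfering users. For $2\le j\le M+1$, receiver $j$ obtains $\rho_{x_j}$. Receiver $1$ obtains the bit $x_1\oplus\cdots\oplus x_{M+1}$. The case $M=2$ has the form of [1, Ex. 1]. All codes are now allowed, and different users may use different codebooks.

**Theorem 3.** Rate $R_1$ for user $1$ and rate $R$ for every other user are achievable for all $M$ if and only if
$$\beta:=\log2-R_1-R\ge0\quad\text{and}\quad R\le\mathsf R(\beta).$$

Thus Thm. 1(b) identifies part of the boundary of this limiting region exactly.

*Proof.* For achievability, all interferers use one NCC code attaining $(R,\beta)$. If its rate exceeds $R$, fix some message coordinates to their best values. The interference lies in a coset of a linear code of rate at most $R+\beta+o(1)$. User $1$ signals through the choice of a coset of that linear code.

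For the converse, we use [13, Thm. 1.8]. For independent $X,X'$ on $\mathbb F_2^n$, put $d[X;X']=H(X\oplus X')-\frac12H(X)-\frac12H(X')$. The theorem gives a subspace $\mathcal L$ with $d[X;U_{\mathcal L}]\le11\,d[X;X']$, where $U_{\mathcal L}$ is uniform on $\mathcal L$.

Let $M=2^m$ and $\delta=(\log2)/m$. For a set $A$ of interferers, let $X_A$ be the sum of their codewords, and let $Z$ be the sum of all $M$. Fano's inequality gives
$$H(Z)\le n(\log2-R_1)+o(n),\qquad H(X_j)\ge I(X_j;Y_j)\ge nR-o(n).$$
Since $H(Z)\ge H(X_j)$, we have $\beta\ge0$.

Place the interferers at the leaves of a complete binary tree. On each level, average $d[X_A;X_{A'}]$ over sibling sets $A,A'$. The $m$ averages telescope to at most $H(Z)\le n\log2$. Some siblings therefore have $d[X_A;X_{A'}]\le\delta n$. For the resulting subspace, the two non-negative quantities
$$H(X_A\oplus U_{\mathcal L})-H(U_{\mathcal L}),\qquad H(X_A\oplus U_{\mathcal L})-H(X_A)$$
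sum to at most $22\delta n$.

Choose $j\in A$ and let $W=X_j\bmod\mathcal L$. Then
$$H(W)\le H(X_A\bmod\mathcal L)\le22\delta n,\qquad\log|\mathcal L|\le H(Z)+22\delta n.$$
Conditioned on $W$, the law of $X_j$ defines a shaped coset. On average, its information is at least $n(R-22\delta)-o(n)$. Its value of $B$ is on average
$$\log|\mathcal L|-H(X_j)+H(W)\le n(\beta+44\delta)+o(n).$$
By Prop. 1(a), convexity and closedness, $(R-22\delta,\beta+44\delta)$ is achievable. Let $m\to\infty$. ∎

Cut codes already help with two interferers.

**Proposition 5.** Let $M=2$, $\theta^*>0$, $\eta\le KC$ and $R=\chi(0)+G/2$. For any field and any auxiliary PMF, a triple $(R_1,R,R)$ in the region of [1, Thm. 1] or [1, Thm. 3] satisfies
$$R_1\le\log2-R-\theta^{*2}/450.$$
On the other hand, $R_1=\log2-R-192K^2C\theta^*$ is achievable whenever it is non-negative.

In Exs. 1 and 3, the ratio of these two penalties is unbounded as $\epsilon\to0$.

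## VI. Proof of Lemmas

### A. Proof of Lemma 1

Pass $X$ through the memoryless channel that replaces a letter $v$ by $*$ with probability $p_{\min}/p(v)$ and otherwise keeps it. Call the output $W$, and let $T=\{t:W_t\ne*\}$. Under input PMF $p$, the output PMF is
$$\pi(*)=qp_{\min},\qquad\pi(v)=p(v)-p_{\min},$$
and the posterior given $*$ is uniform. By the chain rule,
$$D(\mu\|p^n)=D(P_W\|\pi^n)+\mathbb E\,D(P_{X|W}\|u_W),$$
where $u_W$ is uniform on the $q^{n-|T|}$ words that agree with $W$ on $T$.

Let $\operatorname{rk}T$ be the dimension of the projection of $\Lambda$ on $T$. Only $|\Lambda|q^{-\operatorname{rk}T}$ of those words lie in $\Lambda$, and $P_{X|W}$ is supported on them. The left side of the lemma is therefore at most
$$\mathbb E[|T|-\operatorname{rk}T]\log q-D(P_W\|\pi^n).$$

Let $\mathcal F_t$ be the event that, on $\Lambda$, $x_t$ is a function of $x_{T\cap[t-1]}$. This event is determined by $W^{t-1}$, and $|T|-\operatorname{rk}T=\sum_t\mathbf 1_{\mathcal F_t}\mathbf 1_{\{t\in T\}}$. The last display thus equals
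$$\sum_t\mathbb E\Big[\mathbf 1_{\mathcal F_t}\,\mathbb P(t\in T\mid W^{t-1})\log q-D(P_{W_t|W^{t-1}}\|\pi)\Big].$$
Outside $\mathcal F_t$, the bracket is non-positive. On $\mathcal F_t$, the past determines $X_t=v$, and $W_t\in\{*,v\}$. The Gibbs variational inequality then bounds the bracket by
$$\log\big(\pi(*)+q\pi(v)\big)=\log\big(qp(v)\big).$$

Each letter is kept with probability at most $s$. We may therefore couple $T\subseteq S$, with $S$ independent of $X$. Then $\mathcal F_t\subseteq\mathcal E_t$, and $\mathcal E_t$ is independent of $X$. ∎

### B. Proof of Lemma 2

Let $A\subseteq[n]$ contain each index independently with probability $s/r$. For each $t\in A$ in turn, replace the output $Y_t$ by a classical output that reveals $X_t$ with probability $r$ and is erased otherwise. Replace the reference factor $\sigma_p$ by the law of this new output under $p$.

No replacement increases the divergence. Indeed, let $E$ denote the other outputs, with reference state $\zeta$, and let $\omega$ be the actual state. Then
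$$D(\omega_{Y_tE}\|\sigma_p\otimes\zeta)=D(\omega_E\|\zeta)+D(\omega_{Y_tE}\|\sigma_p\otimes\omega_E).$$
The replacement changes the last term to $rD(\omega_{X_tE}\|p\otimes\omega_E)$, which is no larger by (6).

The revealed indices form a set $S\subseteq A$ with the law specified in Sec. III. Condition on $X_S$ and use superadditivity of relative entropy with respect to a product state:
$$D(\rho_\mu\|\sigma_p^{\otimes n})\ge\mathbb E\sum_{t\notin A}D(\omega_{Y_t|X_S}\|\sigma_p).$$
On $\mathcal E_t$, the conditional state is $\rho_{X_t}$. Finally, the event $t\notin A$ has probability $1-s/r$ and is independent of $(\mathcal E_t,X)$. ∎

### C. Proof of Lemma 3

Restrict to the support of $\tau$, and put $\Gamma_v=e_v-p(v)\tau$. By (4), the divergence on the right of (6) is at most $\sum_v\|\Gamma_v\|^2_\tau/p(v)$. Since $\sum_v\rho_v\otimes e_v\le\sigma_p\otimes\tau/p_{\min}$, the left side of (6) is at least
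$$\frac{p_{\min}}2\Big\|\sum_v\rho_v\otimes\Gamma_v\Big\|^2_{\sigma_p\otimes\tau}.$$
By (3), replacing $\sigma_p$ with $I$ cannot increase this squared norm. After that replacement it is at least $\gamma\sum_v\|\Gamma_v\|_\tau^2$. This proves the first claim.

For $q=2$ we have $\Gamma_1=-\Gamma_0$, so the operator inside the norm is $2\Delta\otimes\Gamma_0$. Let $a_i$ and $b_k$ be the eigenvalues of $\sigma_\theta$ and $\tau$. If $(a_i-a_j)(b_k-b_l)\le0$, Chebyshev's integral inequality gives
$$L(a_ib_k,a_jb_l)\le L(a_i,a_j)L(b_k,b_l).$$
By the symmetry $k\leftrightarrow l$, these quadruples carry at least half of the sum $\|\Delta\|^2_{\sigma_\theta}\|\Gamma_0\|^2_\tau$. Hence
$$\|\Delta\otimes\Gamma_0\|^2_{\sigma_\theta\otimes\tau}\ge\tfrac12J_\theta\|\Gamma_0\|^2_\tau.$$
It follows that $r\ge p_{\min}\,p(0)p(1)\,J_\theta\ge(1-\theta)^2J/8$, by Prop. 2(a). ∎

## VII. Proof of Propositions

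### A. Proof of Proposition 1

(a) The case $|\Lambda|=1$ is trivial. If $|\Lambda|=q^j$ with $j\ge1$, identify $\Lambda$ with $\mathbb F_{q^j}$ by an $\mathbb F_q$-affine bijection. Apply (1) over this field to $n$ uses of the channel, with input PMF $\mu$. The resulting codes are NCC codes over $\mathbb F_q$, and other block-lengths are reached by padding.

(b) Given a code, let $\mu$ be the law of its codeword and $\Lambda$ the range of $(a,m)\mapsto ag_I+mg_{O/I}+b$. Fano's inequality and the Holevo bound give $H(\mu)\ge I(\mu)\ge l\log q-o(n)$. Since $|\Lambda|\le q^{k+l}$, we have $B(\mu,\Lambda)\le k\log q+o(n)$. The claim follows. ∎

### B. Proof of Proposition 2

We have $(1-|\theta|)\sigma_0\le\sigma_\theta\le(1+|\theta|)\sigma_0$. Part (a) follows from (3) and from the operator monotonicity of $-x^{-1/2}$.

For (b), the integral in (3) gives $\chi''(\theta)=-J_\theta$. Together with (a) and $\int_0^1\frac{1-t}{1+t}\,dt=a_0$, it also gives, for $|\theta|\le1$,
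$$a_0J\theta^2\le D(\sigma_\theta\|\sigma_0)\le J\theta^2.$$
The states at $\theta=\pm1$ are $\rho_0$ and $\rho_1$. Now use
$$\chi(\theta)=\chi(0)+g\theta-D(\sigma_\theta\|\sigma_0),\qquad 2g=D(\rho_0\|\sigma_0)-D(\rho_1\|\sigma_0),$$
and note that the mean of the two divergences $D(\rho_v\|\sigma_0)$ is $\chi(0)$, while their maximum is at least $C$. Next, $D(\rho_0\|\sigma_\theta)=\int_\theta^1(1-t)J_t\,dt\le(1-\theta)J$ for $\theta\ge0$. Finally, $J\le\eta$ because $L(a,b)\ge\sqrt{ab}$.

For (c), $\chi'(\theta^*)=0$ gives $g=\int_0^{\theta^*}J_t\,dt$ and $G=\int_0^{\theta^*}tJ_t\,dt$. By (a) and (b), $\log(1+\theta^*)\le g/J\le1-\log2$. So $\theta^*\le e/2-1<0.36$, and (a) yields the other bounds.

For (d), commuting states have $\eta=J$. In general $L(a,b)\le\max\{a,b\}\le\sqrt{\kappa ab}$ for eigenvalues of $\sigma_0$, so $\eta\le\sqrt\kappa J$. Now use $J\le C/a_0$. ∎

### C. Proof of Proposition 3

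Since $\max_vD_v\ge c$, condition (7) gives $s\le r$. It also gives
$$\lambda\log^+\big(qp(v)\big)=\max\{D_v-c,0\}\le(1-s/r)D_v.$$
Substituting (7) into (2),
$$I(\mu)-\lambda B(\mu,\Lambda)=nc+\lambda\big[n\log q-\log|\Lambda|-D(\mu\|p^n)\big]-D(\rho_\mu\|\sigma_p^{\otimes n}).$$
By Lemmas 1 and 2, this is at most $nc$, so Prop. 1(b) applies. Averaging (7) over $p$ gives $\chi(p)=c+\lambda D(p\|u)$, and (1) supplies the matching lower bound. ∎

### D. Proof of Proposition 4

We use $D(\rho\|\omega)\le\log\operatorname{tr}[(\omega^{-1/2}\rho)^2]$, the comparison with the sandwiched Rényi divergence of order $2$ [14]. With $\xi=(-1)^x$, we have $\rho_x=\sigma_\theta+(\xi-\theta)\Delta$. Hence
$$0\le\operatorname{tr}\big[\sigma_\theta^{-1/2}\rho_x\sigma_\theta^{-1/2}\rho_{x'}\big]=1+\eta_\theta(\xi-\theta)(\xi'-\theta).$$

Let $w,w'$ be independent uniform words of the prescribed weight, and put $Q=\frac1N\sum_i(-1)^{w_i+w_i'}$. Given $w,w'$, the mean of $(\xi_t-\theta)(\xi_t'-\theta)$ over the pair $(i_t,j_t)$ is $Q^2-\theta^2$. The pairs are independent, so Jensen's inequality gives
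$$\mathbb E\,D(\rho_\mu\|\sigma_\theta^{\otimes n})\le\log\mathbb E\big[1+\eta_\theta(Q^2-\theta^2)\big]^n\le\log\mathbb E\,e^{\nu N(2\theta\delta+\delta^2)},$$
where $\delta=Q-\theta$ and $\nu=n\eta_\theta/N\le\varepsilon/8$.

Given $w$,
$$Q=\sqrt\theta-\frac2N\sum_{i:\,w_i=1}(-1)^{w'_i}.$$
The sum is a sample without replacement of at most $N/2$ signs, and $\mathbb EQ=\theta$. Hoeffding's bound [15] gives $\mathbb Ee^{y\delta}\le e^{y^2/N}$ for all real $y$. With a standard Gaussian $\zeta$, write $e^{\nu N\delta^2}=\mathbb E_\zeta e^{\sqrt{2\nu N}\,\delta\zeta}$. Then
$$\mathbb E\,e^{\nu N(2\theta\delta+\delta^2)}\le\mathbb E_\zeta\,e^{(2\nu\theta\sqrt N+\sqrt{2\nu}\,\zeta)^2}=\frac{\exp\big(4\nu^2\theta^2N/(1-4\nu)\big)}{\sqrt{1-4\nu}}\le\sqrt2\,e^{8\nu^2\theta^2N}.$$
Finally, $8\nu^2N\le\varepsilon n\eta_\theta$. ∎

### E. Proof of Proposition 5

Achievability follows from Cor. 1(b) with $\alpha=\frac12$ and the construction in Thm. 3.

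Both regions of [1] imply $R_j\le I(X_j;Y_j)$ for $j=2,3$, and
$$R_1+R_2\le I(X_2;Y_2|U_2)+I(X_1W;Y_1)+H(U_2)-H(W).$$
Here $X_1$, $(U_2,X_2)$ and $(U_3,X_3)$ are independent, and $W=U_2+U_3$ in a finite field. In [1, Thm. 1], $U_j$ is called $V_j$ and the first term is absent.

Let $Z=X_2\oplus X_3$. Then $I(X_1W;Y_1)\le\log2-H(Z|W)$ and $I(X_2;Y_2|U_2)\le H(X_2|U_2)$. Hence
$$R_1+R_2\le\log2+H(U_2,X_2)-H(W,Z)=\log2-I(U_3X_3;WZ)\le\log2-I(X_3;Z).$$

The biases $\theta_j$ of $X_j$ satisfy $\chi(\theta_j)\ge\chi(0)+G/2$. By Prop. 2,
$$\theta^*/8.5\le G/(2g)\le\theta_j\le g/(a_0J)<0.8.$$
Pinsker's inequality now gives $I(X_3;Z)\ge\frac12\theta_2^2(1-\theta_3^2)\ge\theta^{*2}/450$. ∎
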